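# Score-Based Change Detection for Overparameterized Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning machines often have more parameters than degrees of freedom. We ask how the Hessian-based change detection test of Liu, Salmon and Harchaoui behaves on such a machine. At any single candidate changepoint, its statistic still has a chi-square limit. We prove that the maximum over the candidates can nevertheless grow like $\sqrt n$ under the null hypothesis. Its limit is a mixed Fréchet law, governed by the local time of a Brownian bridge on an algebraic hypersurface. For homogeneous neurons and factorized weight matrices, the false alarm rate tends to one. Recalibration restores the level, but it raises the size of detectable jumps from $n^{-1/2}$ to $n^{-1/4}$. Damping the Hessians by an amount between $\sqrt n$ and $n$ repairs the test, and the order $\sqrt n$ is sharp.

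## 1 Introduction

The *auto-test* of Liu, Salmon and Harchaoui [1] monitors a trained model using only derivatives of its loss. For each candidate changepoint, it weighs the score of the later observations by the inverse Hessians of the two segments. It raises an alarm if the largest of these values exceeds a threshold of order $\log n$. The analysis in [1] requires a positive definite Fisher information.

Many models violate this requirement, because a neuron can be rescaled or a product of weight matrices can be refactored. One might expect the test either to stop at a singular matrix or to ignore the redundant directions. Neither need happen. The fitted parameter is stationary for the whole sample but not for either segment, so the segment Hessians can be invertible. The statistic at a given changepoint is then asymptotically chi-square with fewer degrees of freedom, and the test even looks conservative.

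We determine what happens when the changepoint is scanned. As the candidate moves, eigenvalues of the segment Hessians repeatedly cross zero. The maximum is attained at a near miss of a singular matrix, and we find its limit law. From this law we obtain the false alarm rate, the power lost by recalibration, and the amount of damping that is needed.

**Previous work on change detection and singular information.** With nonsingular information, maximally selected score statistics converge to suprema of weighted Brownian bridges [2, 3]. For a single hypothesis in an overparameterized model, suitably normalized statistics keep a chi-square limit [4, 5]. Tests at points of singular information are studied in [6, 7]. Two known failures are close in spirit to ours. Observed information can make the score test inconsistent under an alternative [8], and Wald statistics for singular restrictions can diverge under the null [9]. Both occur for a single statistic, whereas here each individual statistic behaves normally. The ARMA experiments in [1] show false alarms that increase with $n$ for the linear test but not for the scan test. They prompted our question, although our assumptions do not cover them.

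It is known that symmetry directions of a network acquire curvature away from critical points [10, 11], and damping is standard in second-order optimization [12]. The closest probabilistic result is that of Pène, Saussol and Zweimüller [13]. They show that the hitting time of a shrinking interval by a random walk has a limit built from an exponential variable and a local time. Our targets move along a curved hypersurface, and both they and the steps of the walk depend on the whole sample through the estimator. We handle this dependence by exchangeability, combined with a Tanaka-type argument of the kind used for functionals of random walks [14]. We know of no earlier null limit of this type for a change detection statistic.

## 2 Score-Based Change Detection with Redundant Parameters

Let $W_1,\dots,W_n$ be independent observations, with log-likelihood
$$\ell_{s:t}(\theta)=\sum_{k=s}^t l(\Phi(\theta),W_k).$$
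Here $\Phi$ maps an open subset of $\mathbb R^d$ to $\mathbb R^r$, with $r<d$, and its Jacobian $J$ has rank $r$. The model is regular in the *reduced parameter* $\phi=\Phi(\theta)$, with Fisher information $\mathcal I_0$ at the true value $\phi_0=\Phi(\theta_0)$. Under the null hypothesis the observations are i.i.d. Training returns a stationary point $\hat\theta_n$ of $\ell_{1:n}$ that converges to $\theta_0$.

### 2.1 Likelihood score and segment Hessians

Put $S_{s:t}=\nabla\ell_{s:t}(\hat\theta_n)$ and $\mathcal I_{s:t}=-\nabla^2\ell_{s:t}(\hat\theta_n)$. For a damping constant $\rho_n\ge0$, define
$$R_n(\tau)=S_{\tau+1:n}^\top\big[(\mathcal I_{1:\tau}+\rho_nI)^{-1}+(\mathcal I_{\tau+1:n}+\rho_nI)^{-1}\big]S_{\tau+1:n},\tag{1}$$
with $R_n(\tau)=0$ if either matrix is singular.

For $\rho_n=0$, this is the statistic of [1] in the form derived there for automatic differentiation. It agrees with their Schur complement definition when $\mathcal I_{1:n}$ is also invertible, and extends it by continuity to our setting. We write
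$$R_{\rm lin}=\max_{1\le\tau<n}R_n(\tau),\qquad R^\epsilon_{\rm lin}=\max_{\epsilon n\le\tau\le(1-\epsilon)n}R_n(\tau),\quad 0<\epsilon<\tfrac12.$$
With linear level $\alpha_l>0$, the auto-test rejects whenever $R_{\rm lin}$ exceeds the upper $\alpha_l/n$ quantile of $\chi^2_d$, which is asymptotic to $2\log n$. The additional experiments of [1] use trimming with $\epsilon=0.1$.

Let $\xi=\nabla_\phi l$, $h=-\nabla^2_\phi l$ and $\hat\phi_n=\Phi(\hat\theta_n)$. Set
$$\beta_\tau=\frac1{\sqrt n}\sum_{k\le\tau}\xi(\hat\phi_n,W_k),\qquad H^+_\tau=\frac1n\sum_{k\le\tau}h(\hat\phi_n,W_k),\qquad H^-_\tau=\frac1n\sum_{k>\tau}h(\hat\phi_n,W_k),$$
and $K(\beta)=\sum_j\beta^{(j)}\nabla^2\Phi_j(\theta)$ for $\beta\in\mathbb R^r$. Stationarity gives $\beta_n=0$. By the chain rule at $\theta=\hat\theta_n$, we have $S_{\tau+1:n}=-\sqrt nJ^\top\beta_\tau$ and
$$\mathcal I_{1:\tau}=nJ^\top H_\tau^+J-\sqrt nK(\beta_\tau),\qquad \mathcal I_{\tau+1:n}=nJ^\top H_\tau^-J+\sqrt nK(\beta_\tau).\tag{2}$$

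### 2.2 Poles of the linear statistic

Write $\rho_n=\kappa\sqrt n$. Choose matrices $E_1,E_0$, continuous in $\theta$, such that $JE_1=I$ and the columns of $E_0$ form a basis of $\ker J$. Define
$$\begin{pmatrix}A&B\\B^\top&C\end{pmatrix}=(E_1\ E_0)^\top\big(\kappa I-K(\beta)\big)(E_1\ E_0),\qquad \Gamma=A-BC^{-1}B^\top.$$
The blocks are affine functions of $\beta$. Block inversion in (2) gives
$$R_n(\tau)=\sum_\pm\beta_\tau^\top\big[H^\pm_\tau+n^{-1/2}\Gamma(\pm\beta_\tau)\big]^{-1}\beta_\tau,\tag{3}$$
whenever the inverses exist. Redundancy thus has a negligible effect except near the poles of $\Gamma$. We assume that these are simple.

**Assumption 1 (Simple poles).** The constant $\kappa\ge0$ is fixed. For $\theta$ near $\theta_0$, there are a polynomial $q_\theta(\beta)$ and polynomial matrices $Q_\theta^\pm(\beta)$, of bounded degree and continuous in $\theta$, such that
$$C(\pm\beta)\,Q_\theta^\pm(\beta)=q_\theta(\beta)I.$$
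The polynomial $q=q_{\theta_0}$ is nonzero and square-free. It is homogeneous if $\kappa=0$.

For $\kappa=0$, it suffices that $\det C$ be nonzero and square-free at $\theta_0$. Example 2 shows that this is not necessary.

The matrices $M^\pm(\beta)=q_\theta(\beta)\Gamma(\pm\beta)$ are polynomial in $\beta$. Put
$$\mathbf H=\operatorname{diag}(H^+,H^-),\qquad z=\mathbf H^{-1/2}\begin{pmatrix}\beta\\ \beta\end{pmatrix},\qquad N=-\mathbf H^{-1/2}\operatorname{diag}(M^+,M^-)\,\mathbf H^{-1/2}.$$
Evaluating these at $(\hat\theta_n,\beta_\tau,H_\tau^\pm)$ turns (3) into
$$R_n(\tau)=z^\top(I-N/x_\tau)^{-1}z,\qquad x_\tau=\sqrt n\,q_{\hat\theta_n}(\beta_\tau),\tag{4}$$
provided $x_\tau$ is neither zero nor an eigenvalue of $N$.

Formula (4) suggests the answer. The variables $z$ and $N$ move slowly, while $x_\tau$ takes steps of order one. If $x_\tau$ reaches a bounded interval, it returns there about $\sqrt n$ times. It should therefore come within about $n^{-1/2}$ of a pole.

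To describe the limit, evaluate $z$ and $N$ at $\theta=\theta_0$, $H^+=t\mathcal I_0$ and $H^-=(1-t)\mathcal I_0$. With $|N|=(N^2)^{1/2}$, define
$$\operatorname{res}(t,\beta)=z^\top|N|z,\qquad \sigma^2(\beta)=\nabla q(\beta)^\top\mathcal I_0\nabla q(\beta).$$
Let $\Sigma=\{q=0\}$, and let $\Sigma^*$ be the subset of $\Sigma$ on which $\nabla q\ne0$ and $\operatorname{res}>0$. The last condition does not depend on $t$: it says that $M^\pm(\beta)\mathcal I_0^{-1}\beta\neq0$ for at least one sign.

Finally, let $\mathbb B$ be a Brownian bridge with covariance $(s\wedge t-st)\mathcal I_0$. Let $L$ be the semimartingale local time of $q(\mathbb B)$ at zero, and set
$$\Lambda=\int_\epsilon^{1-\epsilon}\frac{\operatorname{res}(t,\mathbb B_t)}{\sigma^2(\mathbb B_t)}\,dL_t.\tag{5}$$

## 3 Level and Power

The remaining assumptions are stated in Appendix B. Assumption 2 collects the usual regularity conditions for the reduced model. Assumption 3 asks for an analytic loss and a continuously distributed coordinate in the data. Assumption 4 describes the alternatives.

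**Proposition 1 (Null hypothesis).** *Under Assumptions 1–3, $R_n(\tau_n)\to_d\chi^2_r$ whenever $\tau_n/n\to\lambda\in(0,1)$. Moreover,*
$$\mathbb P\big(R^\epsilon_{\rm lin}\le y\sqrt n\big)\longrightarrow\mathbb E\,e^{-\Lambda/y}\qquad\text{for every }y>0.$$

Thus $R^\epsilon_{\rm lin}/\sqrt n$ converges in law to $\Lambda$ divided by an independent standard exponential variable. For a set $D$, let $\pi_\epsilon(D)$ be the probability that $\mathbb B$ visits $D$ during $[\epsilon,1-\epsilon]$.

**Corollary 1 (False alarms).** *Under Assumptions 1–3, $\mathbb P(\Lambda>0)=\pi_\epsilon(\Sigma^*)$. If $\zeta_n\to\infty$ and $\zeta_n=o(\sqrt n)$, then*
$$\pi_\epsilon(\Sigma^*)\le\liminf\mathbb P(R^\epsilon_{\rm lin}>\zeta_n)\le\limsup\mathbb P(R^\epsilon_{\rm lin}>\zeta_n)\le\pi_\epsilon(\Sigma).$$
*If $\kappa=0$ and $\Sigma^*\neq\emptyset$, then $\mathbb P(R_{\rm lin}>\zeta_n)\to1$. In that case the false alarm rate of the auto-test tends to one for every $\alpha_l>0$.*

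Enough damping removes the poles. The statistics used by the scan test of [1] also avoid them, as long as the scanned coordinates carry no redundancy.

**Proposition 2 (Damping and scanning).** *Suppose that Assumption 2 holds.*

*(a) If $\sqrt n\ll\rho_n\ll n$, then*
$$R^\epsilon_{\rm lin}\to_d\sup_{\epsilon\le t\le1-\epsilon}\frac{\mathbb B_t^\top\mathcal I_0^{-1}\mathbb B_t}{t(1-t)}.$$

*(b) Let $\rho_n=0$, and let $T$ index linearly independent columns of $J$ at $\theta_0$. Restrict the score and both Hessians in (1) to the coordinates $T$. Then the trimmed maximum is $O_p(1)$.*

The limit in (a) is the classical pivotal law with $r$ degrees of freedom. Example 1 shows that $\rho_n=\kappa\sqrt n$ can fail for every constant $\kappa$.

One could instead keep the undamped statistic and raise its threshold. The next result shows what this costs.

**Proposition 3 (Local alternative hypothesis).** *Under Assumption 4, let the reduced parameter jump by $\delta_ne$ at time $\tau_n$, where $\tau_n/n\to\lambda\in[\epsilon,1-\epsilon]$ and $n^{-1/2}\ll\delta_n\ll1$. Suppose either that $\rho_n=0$ and $C(\mathcal I_0e)$ is invertible at $\theta_0$, or that $n\delta_n\ll\rho_n\ll n$. Then*
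$$R^\epsilon_{\rm lin}/(n\delta_n^2)\to_p\lambda(1-\lambda)\,e^\top\mathcal I_0e.$$

Take $\kappa=0$ and $0<\alpha<\pi_\epsilon(\Sigma^*)$, and define $y_\alpha>0$ by $\mathbb Ee^{-\Lambda/y_\alpha}=1-\alpha$. By Proposition 1, every deterministic threshold of asymptotic level $\alpha$ is at least $(y_\alpha+o(1))\sqrt n$. For almost every direction $e$, the power at the threshold $y_\alpha\sqrt n$ tends to zero or to one according as
$$\lim\sqrt n\,\delta_n^2\,\lambda(1-\lambda)\,e^\top\mathcal I_0e$$
is smaller or larger than $y_\alpha$.

In particular, the recalibrated test misses jumps with $n^{-1/2}\ll\delta_n\ll n^{-1/4}$. The test with $\rho_n=n^{3/4}$, calibrated by Proposition 2(a), detects all of them with probability tending to one.

## 4 Examples

We consider regression $Y=\mathcal M_\theta(X)+\varepsilon$ with independent standard Gaussian noise, the squared loss, and a bounded covariate $X$ that has a density. The claims below are verified in Appendix A.

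**Example 1 (Homogeneous neurons).** Let
$$\mathcal M_\theta(x)=\sum_{j=1}^ka_j(b_j^\top x)^p,$$
with $a_j>0$ and linearly independent $b_j\in\mathbb R^m$, $m\ge2$. Assume that $p$ is a positive integer, with $p\ge3$ if $k>1$. The reduced parameters are $\phi_j=a_j^{1/p}b_j$. Write $\beta^{[j]}$ for the corresponding block of $\beta$.

Assumption 1 holds for every $\kappa\ge0$, and $\Sigma$ is the union of the hyperplanes
$$(p+1)\,\phi_j^\top\beta^{[j]}=\pm\kappa\,(p^2a_j^2+\|b_j\|^2).$$
The trimmed false alarm rate converges to $\pi_\epsilon(\Sigma)$, which is positive for every $\kappa$. Without damping,
$$\pi_\epsilon(\Sigma)\ge\frac2\pi\arccos\frac{\epsilon}{1-\epsilon},$$
with equality if $k=1$. For $\epsilon=0.1$ this is about $0.929$, whatever the nominal level.

The case $k=p=1$ is linear regression with its coefficient written as $ab$. For $\kappa=0$, put $x_\tau=2\sqrt n\,\hat\phi_n^\top\beta_\tau$ and $s_\pm=\beta_\tau^\top(H_\tau^\pm)^{-1}\beta_\tau$. Then
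$$R_n(\tau)=\frac{x_\tau s_+}{x_\tau-s_+}+\frac{x_\tau s_-}{x_\tau+s_-},\qquad \Lambda=\frac{1}{2\sqrt{\phi_0^\top\mathcal I_0\phi_0}}\int_\epsilon^{1-\epsilon}\|\mathbb B^\circ_t\|^4\Big(\frac1{t^2}+\frac1{(1-t)^2}\Big)dL^\circ_t.$$
Here $\mathbb B^\circ$ is a standard bridge in $\mathbb R^m$, and $L^\circ$ is the local time at zero of its first coordinate.

**Example 2 (Factorized weights).** Let $\theta=(U,V)$, where $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times m'}$ have rank $k<m$. Suppose that the model depends on $\theta$ only through $UV$, as in a low-rank layer or a query–key product. Suppose also that it satisfies Assumptions 2 and 3 on the manifold of rank-$k$ matrices; $\mathcal M_\theta(x)=\langle UV,x\rangle$ is one instance.

For $\kappa=0$, Assumption 1 holds and $\Sigma^*\ne\emptyset$. Hence the false alarm rate of the auto-test tends to one.

**Example 3 (A harmless redundancy).** Let $\mathcal M_\theta(x)=\operatorname{Re}(a\,b^\top x)$, with complex $a,b,x$ and $ab\ne0$. For $\kappa=0$, the set $\Sigma$ is a subspace of codimension two, which $\mathbb B$ avoids. The trimmed false alarm rate tends to zero. Thus singular information alone does not cause the failure.

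## 5 Conclusion

Under simple poles, the null behavior of the auto-test on a redundant model is decided by whether the limiting score process meets the hypersurface $\Sigma^*$. When it does, the statistic is of order $\sqrt n$, although each of its terms has a chi-square limit. Damping removes the effect and requires no knowledge of the symmetries beyond the rank $r$. Our results are asymptotic and in fixed dimension. They do not cover nonsmooth activations such as ReLU, dependent data, or poles of higher order.

## References

1. L. Liu, J. Salmon and Z. Harchaoui. Score-based change detection for gradient-based learning machines. arXiv:2106.14122, 2021.
2. D. W. K. Andrews. Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 1993.
3. L. Horváth and E. Parzen. Limit theorems for Fisher-score change processes. In *Change-Point Problems*, IMS, 1994.
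4. S. D. Silvey. The Lagrangian multiplier test. *Ann. Math. Statist.* 30, 1959.
5. A. Shapiro. Asymptotic theory of overparameterized structural models. *J. Amer. Statist. Assoc.* 81, 1986.
6. K. O. Ekvall and M. Bottai. Confidence regions near singular information and boundary points with applications to mixed models. arXiv:2103.10236.
7. K. O. Ekvall, O. Hössjer, M. Bottai and J. M. P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471, 2026.
8. D. A. Freedman. How can the score test be inconsistent? *Amer. Statist.* 61, 2007.
9. J.-M. Dufour, E. Renault and V. Zinde-Walsh. Wald tests when restrictions are locally singular. arXiv:1312.0569.
10. D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
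11. M. Kühn and B. Rosenow. Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks. arXiv:2607.07845, 2026.
12. J. Martens. Deep learning via Hessian-free optimization. *ICML*, 2010.
13. F. Pène, B. Saussol and R. Zweimüller. Recurrence rates and hitting-time distributions for random walks on the line. *Ann. Probab.* 41, 2013.
14. A. N. Borodin and I. A. Ibragimov. *Limit Theorems for Functionals of Random Walks*. Proc. Steklov Inst. Math. 195, 1995.
15. R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge, 2013.
16. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
17. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
18. J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny* 4, 1959–1960.

## Outline of Appendix

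Appendix A verifies the examples. Appendix B states the probabilistic assumptions and proves the results of Section 3.

## A Algebraic Details

We use the following criterion for membership in $\Sigma^*$.

**Lemma 1.** *Suppose that $\nabla q(\beta)\ne0$ and that, for one of the signs, $\ker C(\pm\beta)$ is a line spanned by $v$. If $(B(\pm\beta)v)^\top\mathcal I_0^{-1}\beta\ne0$, then $\beta\in\Sigma^*$.*

*Proof.* Since $C$ is singular at this point, $q=0$ and $CQ=0$. The matrix $Q$ is symmetric, so it is a multiple of $vv^\top$. If it vanished, differentiating $CQ=qI$ along $\nabla q$ would show that $C$ is invertible. Hence $M^\pm=-BQB^\top$ is a nonzero multiple of $(Bv)(Bv)^\top$. ∎

**Example 1.** The derivative of the regression function in a direction $e\ne0$ is $p\sum_j(\phi_j^\top x)^{p-1}e_j^\top x$. In coordinates that include the forms $\phi_j^\top x$, different $j$ contribute different monomials. This polynomial is therefore nonzero, and $\mathcal I_0\succ0$.

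Take the kernel vectors $(pa_j,-b_j)$, and let $E_1$ move only the $b_j$. Along the $j$th kernel vector, $\phi_j$ is multiplied by
$$(1+ps)^{1/p}(1-s)=1-\tfrac{p+1}2s^2+O(s^3).$$
Thus $C$ is diagonal, with
$$C_{jj}=\kappa(p^2a_j^2+\|b_j\|^2)+(p+1)\phi_j^\top\beta^{[j]}.$$
The $j$th column of $B$ is $-\beta^{[j]}$, placed in block $j$, plus a constant vector. We take $q_\theta$ proportional to $\det C(\beta)$ if $\kappa=0$, and to $\det C(\beta)\det C(-\beta)$ otherwise. In both cases it is a product of distinct affine forms.

On a hyperplane belonging to neuron $j$, move in a direction $\bar\beta\ne0$ that is supported on block $j$ and orthogonal to $\phi_j$. The expression in Lemma 1 is then a quadratic with leading coefficient $\mp\bar\beta^\top\mathcal I_0^{-1}\bar\beta\ne0$. So $\Sigma\setminus\Sigma^*$ lies in an algebraic set of codimension at least two, and $\pi_\epsilon(\Sigma^*)=\pi_\epsilon(\Sigma)$.

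The arccosine formula is Lévy's formula for the zeros of Brownian motion, after the time change $t\mapsto t/(1-t)$. For $k=p=1$ and $\kappa=0$, we have $q=2\phi^\top\beta$ and $M^\pm=\mp\beta\beta^\top$. These give the two explicit formulas.

**Example 2.** As a chart for the rank-$k$ matrices, use the orthogonal projection onto their tangent space at $\theta_0$. Then $\beta$ lies in that space, and $\beta^\top\Phi=\langle\beta,UV\rangle$.

The kernel of $J$ consists of the vectors $(UD,-DV)$ with $D\in\mathbb R^{k\times k}$. On it, $C$ is the bilinear form
$$(D,D')\mapsto\operatorname{tr}\{(GD+DG)D'\},\qquad G=V\beta^\top U.$$
The map $\beta\mapsto G$ is onto. Let $g_1,\dots,g_k$ be the eigenvalues of $G$, and put $q_\theta=\prod_{i\le j}(g_i+g_j)$.

The polynomial $\prod_{i\le j}(s-g_i-g_j)$ has coefficients that are polynomial in $G$. It annihilates the operator $D\mapsto GD+DG$ when $G$ is diagonalizable, and hence always. Its constant term is $\pm q_\theta$, so $q_\theta C^{-1}$ is polynomial. On diagonal matrices, $q$ is a product of distinct linear forms. Being homogeneous, it is therefore square-free.

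Choose $s\ne0$ with $U^\top s=0$, and $s'$ in the row space of $V$ with $Vs'=e_1$. Put $\bar\beta=ss'^\top$ and $D=e_1e_1^\top$. Then $G(\bar\beta)=0$, and for all $\dot U,\dot V$,
$$\langle\bar\beta,\dot UDV-UD\dot V\rangle=s^\top\dot Ue_1=\langle\bar\beta,\dot UV+U\dot V\rangle.$$
This identity says that $B(\bar\beta)D=\bar\beta$.

Now choose $\beta'$ with $G(\beta')=\operatorname{diag}(0,1,\dots,1)$. At $\bar\beta+\delta\beta'$, with $\delta\neq0$, the kernel of $C$ is spanned by $D$ and $\nabla q\ne0$. As $\delta\to0$, the expression in Lemma 1 tends to $\bar\beta^\top\mathcal I_0^{-1}\bar\beta>0$. Hence $\Sigma^*\ne\emptyset$.

**Example 3.** Here $\phi=ab$. On the kernel vectors $(\alpha a,-\alpha b)$, $\alpha\in\mathbb C$, the form $C$ equals $2\operatorname{Re}(\alpha^2\beta^*\phi)$. Its determinant is $-4|\beta^*\phi|^2$. This polynomial is square-free and vanishes on a subspace of codimension two.

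## B Theoretical Results and Proofs

### B.1 Null hypothesis

Write $Pf$ for the integral of $f$ against the law $P$ of one observation.

**Assumption 2.** The observations are i.i.d. with law $P$ on a Euclidean space, and the following hold.

- **A1.** The map $\Phi$ is $C^2$ near $\theta_0$, where $J$ has rank $r$. On a ball around $\phi_0$, the first three $\phi$-derivatives of $l$ are bounded by a function $F(w)\ge1$ that has moments of all orders.
- **A2.** At $\phi_0$, we have $P\xi=0$ and $P\xi\xi^\top=Ph=\mathcal I_0\succ0$.
- **A3.** The estimator $\hat\theta_n$ is a symmetric function of the observations, $\hat\theta_n\to_p\theta_0$, and $\mathbb P(S_{1:n}=0)\to1$.

**Assumption 3.** Write $w=(v,u)$ with $u\in\mathbb R$. There is an open set $\mathcal W$ with $P(\mathcal W)=1$ such that the following hold.

- **A4.** On $\mathcal W$, we have $P(dv,du)=g(v,u)\,\mu(dv)\,du$, where $g$ is continuous and $\mu$ is locally finite. The function $l$ is real analytic for $\phi$ near $\phi_0$ and $w\in\mathcal W$.
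- **A5.** For every $e\ne0$, $P\{e^\top\partial_u\xi(\phi_0,W)=0\}=0$.

**Remark.** Condition A3 is met by applying a local section of $\Phi$ to a consistent root of the reduced likelihood equation. In the regression setting of Section 4, take $u=Y$ and $v=X$. Then $\partial_u\xi$ is the $\phi$-gradient of the regression function. If that function is analytic and $\mathcal I_0\succ0$, the remaining conditions hold, because a nonzero analytic function vanishes only on a null set.

**Conventions.** Put $\tau_0=\lceil\epsilon n\rceil$ and $\tau_1=\lfloor(1-\epsilon)n\rfloor$. If $\iota_n\to0$ slowly enough, the event
$$\{S_{1:n}=0,\ \ \|\hat\theta_n-\theta_0\|\le\iota_n,\ \ \max_kF(W_k)\le n^{1/8}\}$$
has probability tending to one. We condition on it throughout the null proofs. It is symmetric, so the observations remain exchangeable.

Let $P_\tau^+$ and $P_\tau^-$ be the empirical measures of $W_{1:\tau}$ and $W_{\tau+1:n}$. Let $\mathcal G_\tau$ be generated by the unordered sample and by $W_{1:\tau}$, and write $\mathbb E_\tau$ for the conditional expectation. The estimator is $\mathcal G_0$-measurable. Exchangeability gives
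$$\mathcal L(W_{\tau+1}\mid\mathcal G_\tau)=P_\tau^-,\qquad\mathcal L(W_\tau\mid P_\tau^+,P_\tau^-)=P_\tau^+.\tag{6}$$

Call events *negligible* if their probability is $O(n^{-b})$ for every $b$. Suppose that $f(a,w)$ and its Lipschitz constant in $a$ are bounded by a power of $F(w)$, where $a$ ranges over a compact Euclidean set. Rosenthal's inequality and a union bound over a $1/n$-net give
$$\sup_a|P_\tau^\pm f(a,\cdot)-Pf(a,\cdot)|\le n^{-1/8}\tag{7}$$
outside a negligible event, for all segments of length at least $\epsilon n$.

All variables whose moments we take are bounded by a power of $n$. We may therefore discard negligible events, and we do so without further comment. The letter $c$ denotes a constant that may change from line to line. Finally, put
$$\mathcal O=\{\beta:\nabla q(\beta)\ne0\},\qquad\eta_\beta(w)=\nabla q(\beta)^\top\xi(\phi_0,w).$$
For $\beta\in\mathcal O$, the variable $\eta_\beta(W)$ is centered with variance $\sigma^2(\beta)$. By A4 and A5 it has a density.

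**Lemma 2.** *Under Assumption 2, $\beta_{\lfloor n\cdot\rfloor}\to_d\mathbb B$ in the uniform topology on $[0,1-\epsilon]$. Uniformly for $\tau_0\le\tau\le\tau_1$, we have $H_\tau^+=(\tau/n)\mathcal I_0+o(1)$ and $H_\tau^-=(1-\tau/n)\mathcal I_0+o(1)$.*

*Proof.* The second claim follows from (7). By (6) and $\beta_n=0$,
$$\mathbb E_\tau\beta_{\tau+1}-\beta_\tau=-\beta_\tau/(n-\tau).\tag{8}$$
Hence $\beta_\tau/(1-\tau/n)$ is a martingale, with jumps $O(n^{-3/8})$. By (7), its predictable quadratic variation at time $\lfloor nt\rfloor$ tends to $\mathcal I_0\int_0^t(1-s)^{-2}ds=\mathcal I_0\,t/(1-t)$. The martingale functional central limit theorem gives the first claim. ∎

We next measure the set on which (4) is large. The lemma is a perturbed matrix version of Boole's classical identity for the level sets of $\sum_ic_i/(s-a_i)$.

**Lemma 3.** *Let $y_n\to\infty$. Let $N_n(s)$ be symmetric matrices and $z_n(s)$ vectors of a fixed dimension, uniformly bounded and $O(1/y_n)$-Lipschitz in $s\in\mathbb R$. Suppose that they converge uniformly to constants $N$ and $z$. Put*
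$$\mathcal S_n=\{s:\ z_n(s)^\top(I-N_n(s)/s)^{-1}z_n(s)>y_n\}.$$
*Then $\mathcal S_n$ is bounded and has Lebesgue measure $O(1/y_n)$, with constants depending only on the assumed bounds. Moreover,*
$$y_n\,\mathrm{Leb}|_{\mathcal S_n}\longrightarrow\sum_a|a|\,\|\Pi_az\|^2\,\delta_a\quad\text{weakly},$$
*where $N=\sum_aa\,\Pi_a$ is the spectral decomposition. The inverse fails to exist at only finitely many $s$.*

*Proof.* Put $T=(I-z_nz_n^\top/y_n)^{-1/2}$ and $\tilde N_n=TN_nT$. The ordered eigenvalues $\lambda_i(s)$ of $N_n$ and $\tilde\lambda_i(s)$ of $\tilde N_n$ are $O(1/y_n)$-Lipschitz. For large $n$, they therefore have unique fixed points $a_i$ and $\tilde a_i$.

For $s\notin\{0,a_i,\tilde a_i\}$, consider
$$I-N_n/s\qquad\text{and}\qquad I-N_n/s-z_nz_n^\top/y_n=T^{-1}(I-\tilde N_n/s)T^{-1}.$$
By interlacing, the second matrix has either as many negative eigenvalues as the first or one more. By the matrix determinant lemma, it has one more exactly when $s\in\mathcal S_n$. For the first matrix, the count is the number of $i$ such that $s$ lies between $0$ and $a_i$. For the second, the same holds with $\tilde a_i$.

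Ostrowski's theorem [15, Theorem 4.5.9] states that $\tilde\lambda_i=\vartheta_i\lambda_i$, with $\vartheta_i$ between the extreme eigenvalues of $T^2$. So $1\le\vartheta_i\le1+O(1/y_n)$. The Lipschitz bound then gives
$$\tilde a_i-a_i=(1+O(1/y_n))\,(\tilde\lambda_i-\lambda_i)(a_i)=(1+O(1/y_n))(\vartheta_i-1)a_i.$$
Up to finitely many points, $\mathcal S_n$ is thus the disjoint union of the intervals between $a_i$ and $\tilde a_i$. Their lengths are $O(|a_i|/y_n)$. This proves the uniform bounds and shows that the eigenvalue $0$ contributes nothing to the limit.

Let $a\ne0$ be an eigenvalue of $N$, and consider the indices with $a_i\to a$. For these,
$$\tilde a_i-a_i=(\tilde\lambda_i-\lambda_i)(a)+o(1/y_n).$$
The sum of an isolated group of eigenvalues is a smooth function of the matrix, and its gradient is the spectral projection. Also,
$$\tilde N_n-N_n=\frac{z_nz_n^\top N_n+N_nz_nz_n^\top}{2y_n}+O(y_n^{-2}).$$
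Therefore $y_n\sum_i(\tilde a_i-a_i)\to a\|\Pi_az\|^2$. All terms have the sign of $a$, which completes the proof. ∎

We now compute the conditional probability of a large value at the next step. Fix $y>0$, and consider the open set
$$\mathcal D=\{(\beta,w)\in\mathcal O\times\mathcal W:\ \partial_u\eta_\beta(w)\ne0\}.$$
Let $\chi$ be a continuous, piecewise linear function with values in $[0,1]$ and compact support in $\mathcal D$. Put
$$I_\tau=\chi(\beta_\tau,W_\tau)\,\mathbf 1\{R_n(\tau)>y\sqrt n\}.$$

**Lemma 4.** *There is a continuous, compactly supported function $G$ on $[\epsilon,1-\epsilon]\times\mathcal O\times\mathbb R$ such that, uniformly for $\tau_0\le\tau<\tau_1$,*
$$\sqrt n\,\mathbb E_\tau I_{\tau+1}=G(\tau/n,\beta_\tau,x_\tau)+o(1),\qquad\int G(t,\beta,x)\,dx=\frac{\operatorname{res}(t,\beta)}y\,P\chi(\beta,\cdot).$$
*Moreover, $I_{\tau+1}=0$ unless $(\beta_\tau,x_\tau)$ lies in a fixed compact subset of $\mathcal O\times\mathbb R$.*

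*Proof.* If $W_{\tau+1}=w$, then $\beta_\tau$ changes by $n^{-1/2}\xi(\hat\phi_n,w)$ and $H_\tau^\pm$ changes by $\pm h(\hat\phi_n,w)/n$. Thus $I_{\tau+1}=f(W_{\tau+1})$ for a function $f$ determined by $(\hat\theta_n,\beta_\tau,H_\tau^\pm)$, and $\mathbb E_\tau I_{\tau+1}=P_\tau^-f$.

On the support of $\chi$, the quantities $N$, $z$ and $x_{\tau+1}-x_\tau$ are bounded. By (4), $R_n(\tau+1)\le2\|z\|^2$ when $|x_{\tau+1}|>2\|N\|$. This proves the last assertion.

*Replacing the empirical measure.* Treat the partial sums, $\hat\phi_n$, $J$, $\nabla^2\Phi$, $n$ and $s>0$ as free real parameters. The sets $\{w:f(w)>s\}$ then form a single family defined by polynomial inequalities in analytic functions restricted to compact boxes. Such a family is definable in the o-minimal structure $\mathbb R_{\rm an}$, so it has finite VC dimension [16, Chapter 5].

We apply the relative deviation inequalities [17, Theorem 5.1]. For $m$ independent observations and a class with growth function $\mathbb S$, each of
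$$\frac{P-P_m}{\sqrt P}\qquad\text{and}\qquad\frac{P_m-P}{\sqrt{P_m}}$$
is at most $2\{(\log\mathbb S(2m)+\log(4/\delta))/m\}^{1/2}$, uniformly over the class, with probability at least $1-\delta$. Take $\log(4/\delta)=\log^2n$ and a union bound over $\tau$. On our sets this gives $|P_\tau^--P|\le n^{-3/8}(P_\tau^-+P)^{1/2}$. Using $2n^{-1/4}\sqrt a\le a+n^{-1/2}$ and integrating over $s\in(0,1)$, we obtain
$$|P_\tau^-f-Pf|\le2n^{-1/8}(Pf+n^{-1/2}).$$
It therefore suffices to evaluate $\sqrt nPf$.

*Evaluating the integral.* By compactness, it is enough to consider deterministic sequences of states with $\hat\theta_n\to\theta_0$, with $(\tau/n,\beta_\tau,x_\tau)\to(t,\beta,x)$, and with $H_\tau^\pm$ as in Lemma 2. By a continuous partition of unity, we may assume that $\chi$ is supported inside a compact box contained in $\mathcal D$.

On this box, uniformly in $w=(v,u)$,
$$x_{\tau+1}\to x+\eta_\beta(w),\qquad\partial_ux_{\tau+1}\to\partial_u\eta_\beta(w)\ne0.$$
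The updated $N$ and $z$ converge to their values at $(t,\beta)$, and their $u$-derivatives are $O(n^{-1/2})$.

Fix $v$ and change variables from $u$ to $s=x_{\tau+1}$. Then $N$ and $z$ are $O(n^{-1/2})$-Lipschitz in $s$; extend them by constants to $\mathbb R$. The weight $\chi g/|\partial_ux_{\tau+1}|$ converges uniformly to $g_{\beta,v}(s-x)$. Here $g_{\beta,v}$ is the continuous, compactly supported function $\chi g/|\partial_u\eta_\beta|$, expressed in the variable $\eta_\beta$.

Apply Lemma 3 with $y_n=y\sqrt n$, and integrate in $v$ by dominated convergence. With $g_\beta=\int g_{\beta,v}\,\mu(dv)$, this gives
$$\sqrt nPf\longrightarrow\frac1y\sum_a|a|\,\|\Pi_az\|^2g_\beta(a-x)=\frac1y\,z^\top|N|\,g_\beta(N-xI)\,z=:G(t,\beta,x).$$
The function $g_\beta(s)$ is jointly continuous and compactly supported, so $G$ has the same properties. Finally, $\int g_\beta=P\chi(\beta,\cdot)$. ∎

Sums of these conditional probabilities converge to integrals against local time. Define
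$$\nu_n=n^{-1/2}\sum_{\tau=\tau_0}^{\tau_1-1}\delta_{(\tau/n,\,\beta_\tau,\,x_\tau)},$$
restricted to $[\epsilon,1-\epsilon]\times\mathcal O\times\mathbb R$.

**Lemma 5.** *If $G$ is continuous and compactly supported on this space, then $\nu_n(G)$ is bounded in $L^2$. Jointly with the convergence in Lemma 2,*
$$\nu_n(G)\to_d\int_\epsilon^{1-\epsilon}\Big(\int G(t,\mathbb B_t,x)\,dx\Big)\frac{dL_t}{\sigma^2(\mathbb B_t)}.$$

*Proof.* Let $\omega$ be smooth and compactly supported on $[\epsilon,1-\epsilon]\times\mathcal O$, and write $\omega_\tau=\omega(\tau/n,\beta_\tau)$. Let $\mathcal K\subset\mathcal O$ be a compact neighborhood of the projection of its support. For large $n$, we have $\omega_\tau=\omega_{\tau+1}=0$ unless $\beta_\tau\in\mathcal K$.

Let $\Delta$ denote the forward difference, and put $F=F(W_{\tau+1})$. When $\beta_\tau\in\mathcal K$, Taylor's formula, (7) and (8) give
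$$\begin{gathered}\Delta x_\tau=\eta_{\beta_\tau}(W_{\tau+1})+o(1)F^2,\qquad|\Delta x_\tau|\le cF,\qquad|\mathbb E_\tau\Delta x_\tau|\le cn^{-1/2},\\ |\Delta\omega_\tau|\le cn^{-1/2}F,\qquad|\mathbb E_\tau\Delta\omega_\tau|\le c/n.\end{gathered}\tag{9}$$
All conditional moments of $F$ are bounded.

*Step 1: a discrete Tanaka estimate.* For a smooth function $f$, put
$$D_\tau f=\Delta f(x_\tau)-f'(x_\tau)\Delta x_\tau,\qquad T_n(f)=n^{-1/2}\sum_\tau\omega_\tau\,\mathbb E_\tau D_\tau f.$$
Fix $a\in(0,\infty]$. We claim that
$$\limsup_n\ \sup_f\|T_n(f)\|_{L^2}\le c\min(1,\sqrt a),\tag{10}$$
where $f$ ranges over functions with $|f'|\le2$ and $f'=0$ outside $[-a\sqrt n,a\sqrt n]$.

We may assume that $f(0)=0$. Then $|f(x_\tau)|\le c\min(1,a)\sqrt n$ whenever $\beta_\tau\in\mathcal K$. Let $m_n$ count the indices with $\beta_\tau\in\mathcal K$ and $|x_\tau|\le2a\sqrt n$. On the time window $\mathbb B_t$ has a bounded density, and $\nabla q\ne0$ on $\mathcal K$. So Lemma 2 gives $\limsup\mathbb Em_n/n\le c\min(1,a)$.

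Now sum the identity
$$\omega_\tau D_\tau f=\Delta\{\omega_\tau f(x_\tau)\}-f(x_\tau)\Delta\omega_\tau-\Delta\omega_\tau\,\Delta f(x_\tau)-\omega_\tau f'(x_\tau)\Delta x_\tau.$$
The first sum telescopes. Split the second into its drift and a martingale. By (9), both sums have $L^2$ norm at most $c\min(1,a)\sqrt n$.

Only the indices counted by $m_n$ contribute to the remaining sums. By the Cauchy–Schwarz inequality, the third is at most
$$cn^{-1/2}\Big(\sum_kF(W_k)^4\Big)^{1/2}\sqrt{m_n}\le c\sqrt{m_n}.$$
The fourth has drift at most $cn^{-1/2}m_n\le c\sqrt{m_n}$, and its martingale part has $L^2$ norm at most $c(\mathbb Em_n)^{1/2}$. The same martingale bound holds for $\sum\omega_\tau(D_\tau f-\mathbb E_\tau D_\tau f)$. This proves (10).

*Step 2: tightness.* Suppose that $f''$ has compact support, and put
$$\psi_f(\beta,x)=Pf(x+\eta_\beta)-f(x).$$
By (7) and (9), $\mathbb E_\tau D_\tau f=\psi_f(\beta_\tau,x_\tau)+o(1)$, uniformly for $\beta_\tau\in\mathcal K$ and bounded $x_\tau$. Both $\mathbb E_\tau D_\tau f$ and $\psi_f$ are at most $c/(1+x_\tau^2)$ in absolute value. Indeed, $|D_\tau f|\le cF$, and $D_\tau f$ vanishes unless the step meets the support of $f''$.

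Fix a smooth, even, convex function $\bar f$ with $\bar f(x)=|x|$ for $|x|\ge2$ and $\bar f''>0$ on $[-1,1]$. Then $D_\tau\bar f\ge0$, and $\psi_{\bar f}$ has a positive lower bound on $\mathcal K\times[-1,1]$. Apply (10), with $a=\infty$, to the translates of $\bar f$. For $\omega\ge0$, this gives
$$\limsup_n\ \sup_{j\in\mathbb Z}\big\|\nu_n(\omega\,\mathbf 1\{|x-j|\le1\})\big\|_{L^2}<\infty.\tag{11}$$
This proves the $L^2$ bound and the tightness of $\nu_n$ in the vague topology.

Let $(\mathbb B,\nu)$ be a subsequential limit of the path and the measure. By (11) and the tail bound above, $(1+x^2)^{-1}\omega$ is $\nu$-integrable. For the same reason, $T_n(f)\to_d\nu(\omega\psi_f)$ jointly along the subsequence.

*Step 3: the limit is uniform in $x$.* If $f$ has compact support, we may take $a$ arbitrarily small in (10). Hence $\nu(\omega\psi_f)=0$ almost surely. Use countable dense families of $\omega$ and $f$, and disintegrate $\nu$ over $(t,\beta)$. Almost every fiber measure is then invariant under convolution with the law of $\eta_\beta$.

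Deny's theorem [18] describes such measures. If the support of the law of $\eta$ generates a dense subgroup of $\mathbb R$, every invariant positive Radon measure is a mixture of the measures $e^{sx}dx$ with $\mathbb Ee^{-s\eta}=1$. Our $\eta_\beta$ is centered and has a density, so Jensen's inequality forces $s=0$. Thus
$$\nu=\mathfrak m(dt,d\beta)\,dx$$
for some random measure $\mathfrak m$.

*Step 4: identification.* Since $\int\bar f''=2$, Taylor's formula gives $\int\psi_{\bar f}(\beta,x)\,dx=\sigma^2(\beta)$. Hence $T_n(\bar f)\to_d\mathfrak m(\omega\sigma^2)$.

For $\delta>0$, put $f_\delta(x)=\delta\sqrt n\,\bar f(x/(\delta\sqrt n))$. Its third derivative is $O(1/n)$. By Taylor's formula, (7), (9) and Lemma 2, jointly with the preceding limits,
$$T_n(f_\delta)\to_d\int_\epsilon^{1-\epsilon}\omega(t,\mathbb B_t)\,\frac1{2\delta}\bar f''\Big(\frac{q(\mathbb B_t)}\delta\Big)\,\sigma^2(\mathbb B_t)\,dt.$$
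Apply (10) to $\bar f-f_\delta$ with $a=2\delta$. It shows that this integral is within $c\sqrt\delta$ of $\mathfrak m(\omega\sigma^2)$ in $L^2$.

The quadratic variation of $q(\mathbb B)$ is $\sigma^2(\mathbb B_t)\,dt$. By the occupation times formula, the integral tends to $\int\omega(t,\mathbb B_t)\,dL_t$ as $\delta\to0$. This determines $\mathfrak m$ as a function of $\mathbb B$, and proves the lemma. ∎

**Proof of Proposition 1.** We have $q(\mathbb B_\lambda)\ne0$ almost surely. By (3) and Lemma 2, applied with a small enough $\epsilon$,
$$R_n(\tau_n)\to_d\frac{\mathbb B_\lambda^\top\mathcal I_0^{-1}\mathbb B_\lambda}{\lambda(1-\lambda)}\sim\chi_r^2.$$
In particular, the index $\tau_0$ can be omitted from the maximum. Below, sums and products run over $\tau_0<\tau\le\tau_1$. We call $\tau$ an *exceedance* if $R_n(\tau)>y\sqrt n$.

*Step 1: weighted exceedances.* Fix $\chi$ and put $p_\tau=\mathbb E_{\tau-1}I_\tau$. Let $\Lambda_\chi$ be the integral (5) with the extra factor $P\chi(\mathbb B_t,\cdot)$. By Lemmas 4 and 5, $\max p_\tau=O(n^{-1/2})$ and $\sum p_\tau\to_d\Lambda_\chi/y$. This convergence holds jointly with the path, and the expectations converge too. We claim that
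$$\mathbb E\prod(1-I_\tau)\longrightarrow\mathbb Ee^{-\Lambda_\chi/y}.\tag{12}$$

Fix $b>0$. Obtain $I'_\tau$ and $p'_\tau$ by multiplying $I_\tau$ and $p_\tau$ by the predictable indicator of $\{p_\tau\le n^{-1/4},\ \sum_{k\le\tau}p_k\le b\}$. Then
$$Z_n=\prod\frac{1-I'_\tau}{1-p'_\tau}$$
is the terminal value of a martingale with mean one, and $0\le Z_n\le e^{2b}$.

Under the probability measure with density $Z_n$, the conditional law of $W_\tau$ changes by at most $2p'_\tau$ in total variation. Recall that $\|\xi\|\le n^{1/8}$. The martingale in Lemma 2 therefore acquires a total drift $O(bn^{-3/8})$, and its predictable quadratic variation changes by $O(bn^{-3/4})$. So the path still converges to $\mathbb B$ under this measure.

It follows that every subsequential limit $(Z,\mathbb B)$ under the original measure satisfies $\mathbb E[Z\mid\mathbb B]=1$. Also,
$$\prod(1-I'_\tau)=Z_n\exp\Big(-\min\Big\{b,\sum p_\tau\Big\}\Big)+o_p(1).$$
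Since $\Lambda_\chi$ is a function of $\mathbb B$, the expectation tends to $\mathbb Ee^{-\min(b,\Lambda_\chi/y)}$. Letting $b\to\infty$ proves (12).

*Step 2: localization.* Since $q$ is square-free, $\{q=0,\nabla q=0\}$ is an algebraic set of codimension at least two. It is a finite union of submanifolds that $\mathbb B$ almost surely avoids during $[\epsilon,1-\epsilon]$. In particular, $\Lambda<\infty$.

By (4), an exceedance with bounded $\beta_\tau$ requires $q(\beta_\tau)=o(1)$. Put
$$\mathcal K_j=\{\beta:\|\beta\|\le j,\ \|\nabla q(\beta)\|\ge1/j\},$$
and let $e_j$ be the upper limit of the probability of an exceedance with $\beta_\tau\notin\mathcal K_j$. Lemma 2 then shows that $e_j\to0$ as $j\to\infty$.

*Step 3: removing the weight.* Fix $j$. Let $\chi$ increase to the indicator of $\mathcal D\cap(\operatorname{int}\mathcal K_{j+1}\times\mathcal W)$. By A5 and Dini's theorem, for any $\gamma\in(0,1/4)$ we eventually have $P\chi(\beta,\cdot)\ge1-\gamma$ on $\mathcal K_j$. Pointwise,
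$$0\le\prod(1-I_\tau)-\mathbf 1\{\text{no exceedance}\}\le\mathbf 1\{\text{an exceedance outside }\mathcal K_j\}+\sum O_\tau\big(1-\chi(\beta_\tau,W_\tau)\big),$$
where $O_\tau=\mathbf 1\{\beta_\tau\in\mathcal K_j,\ R_n(\tau)>y\sqrt n\}$.

Both $O_\tau$ and $\beta_\tau$ are functions of $(P_\tau^+,P_\tau^-)$. By the second identity in (6), and by (7), the conditional mean of $\chi(\beta_\tau,W_\tau)$ is at least $1-2\gamma$ on $\{O_\tau=1\}$. Therefore
$$\mathbb E\sum O_\tau\big(1-\chi(\beta_\tau,W_\tau)\big)\le\frac{2\gamma}{1-2\gamma}\,\mathbb E\sum I_\tau+o(1).$$
Here $\mathbb E\sum I_\tau\to\mathbb E\Lambda_\chi/y$. This limit is bounded by a constant $c_j$ that does not depend on $\chi$, because $\operatorname{res}/\sigma^2$ is bounded on $\mathcal K_{j+1}$ and the local time there has finite mean. Together with (12), we obtain
$$\limsup_n\big|\mathbb P(R^\epsilon_{\rm lin}\le y\sqrt n)-\mathbb Ee^{-\Lambda_\chi/y}\big|\le e_j+4\gamma c_j.$$
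Let $\chi$ increase, so that $\gamma\to0$, and then let $j\to\infty$. By monotone convergence $\Lambda_\chi$ increases to $\Lambda$, which proves the proposition. ∎

**Proof of Corollary 1.** If $\mathbb B$ avoids $\Sigma^*$, then $\Lambda=0$. Conversely, $\Sigma^*$ is a countable union of compact sets. Consider the first visit to one of them in the window, which almost surely does not occur at $1-\epsilon$. Just after this time, $q(\mathbb B)$ is a Brownian motion started at zero, up to a local change of time and of measure. Its local time increases immediately, while $\operatorname{res}$ stays positive. So $\Lambda>0$, and $\mathbb P(\Lambda>0)=\pi_\epsilon(\Sigma^*)$.

The lower bound follows from Proposition 1 by letting $y\downarrow0$. For the upper bound, (3) shows that $R^\epsilon_{\rm lin}$ is bounded when the path is bounded and $|q(\beta_\tau)|$ is bounded below. Lemma 2 then gives the claim.

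If $\kappa=0$, the set $\Sigma^*$ is a cone. When nonempty, it contains an open piece of a smooth hypersurface. In the time $\log(t/(1-t))$, the process $\mathbb B_t/\sqrt{t(1-t)}$ is a stationary, ergodic Ornstein–Uhlenbeck process. It crosses that piece with positive probability in unit time, and hence almost surely at some time. Thus $\pi_\epsilon(\Sigma^*)\to1$ as $\epsilon\to0$. Since $R_{\rm lin}\ge R^\epsilon_{\rm lin}$, the last assertion follows. ∎

### B.2 Damping and scanning

**Proof of Proposition 2.** For (a), use (3) with $\kappa=\rho_n/\sqrt n\to\infty$. By Lemma 2, with probability tending to one,
$$\tfrac12\kappa I\preceq\kappa I-K(\pm\beta_\tau)\preceq2\kappa I$$
throughout the window. The Schur complement then satisfies $0\preceq\Gamma\preceq A\preceq c\kappa I$. Hence $n^{-1/2}\Gamma=O(\rho_n/n)\to0$, and Lemma 2 gives the limit.

For (b), put $t=\tau/n$. By (2), the two restricted Hessians, divided by $n$, are uniformly close to $tJ_T^\top\mathcal I_0J_T$ and $(1-t)J_T^\top\mathcal I_0J_T$. These matrices are positive definite, and the score is uniformly $O_p(\sqrt n)$. ∎

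### B.3 Local alternative hypothesis

**Assumption 4.** The observations are independent, with law $P$ up to time $\tau_n$ and law $P_{(n)}$ afterwards. Conditions A1 and A2 hold for $P$, and A3 holds under this sampling scheme. With $e\ne0$ and $\phi_{(n)}=\phi_0+\delta_ne$,
$$P_{(n)}\xi(\phi_{(n)},\cdot)=0,\qquad P_{(n)}h(\phi_{(n)},\cdot)\to\mathcal I_0,\qquad\sup_nP_{(n)}F^2<\infty.$$

**Proof of Proposition 3.** Put $t=\tau/n$. By Kolmogorov's inequality, the partial sums of the scores at the true parameters are uniformly $O_p(\sqrt n)$. The same inequality and A1 give $H_\tau^+=t\mathcal I_0+o_p(1)$ and $H_\tau^-=(1-t)\mathcal I_0+o_p(1)$.

Expanding each score around its own true parameter gives, uniformly in $\tau$,
$$\frac{\beta_\tau}{\sqrt n}=O_p(n^{-1/2})-\big(t\mathcal I_0+o_p(1)\big)(\hat\phi_n-\phi_0)+\big((t-\lambda)_+\mathcal I_0+o_p(1)\big)\delta_ne.$$
At $\tau=n$ the left side vanishes. So $\hat\phi_n-\phi_0=(1-\lambda)\delta_ne+o_p(\delta_n)$, and therefore
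$$\frac{\beta_\tau}{\sqrt n\,\delta_n}=-(t\wedge\lambda-t\lambda)\,\mathcal I_0e+o_p(1).$$

Suppose first that $\rho_n=0$. Then $\Gamma$ is homogeneous of degree one, and it is continuous near the nonzero multiples of $\mathcal I_0e$. Hence $n^{-1/2}\Gamma(\pm\beta_\tau)=O_p(\delta_n)$ on the window.

Suppose instead that $n\delta_n\ll\rho_n\ll n$. Then $\kappa=\rho_n/\sqrt n$ dominates $\max_\tau\|\beta_\tau\|$. The argument for Proposition 2(a) gives $n^{-1/2}\Gamma(\pm\beta_\tau)=o_p(1)$.

In both cases, (3) yields, uniformly on the window,
$$\frac{R_n(\tau)}{n\delta_n^2}=\frac{(t\wedge\lambda-t\lambda)^2}{t(1-t)}\,e^\top\mathcal I_0e+o_p(1).$$
The fraction on the right is largest at $t=\lambda$, where it equals $\lambda(1-\lambda)$. ∎
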